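\documentclass[11pt]{amsart}
\allowdisplaybreaks
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\I}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bDF}{\mathbf{DF}}
\newcommand{\bDP}{\mathbf{DP}}

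\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title[Sharp estimates for the complex-step Newton method]{Sharp estimates for the complex-step Newton method at simple and regular singular roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the convergence of the complex-step Jacobian-free Newton method depends on the complex step $h$. The equations are real analytic, and the correction is computed exactly by continuation from Newton's correction. Quadratic convergence was known for an invertible Jacobian and sufficiently small $h$. For an invertible Jacobian and every $h>0$, we find the one-step error bound and the radius in Smale's $\gamma$-theorem that are optimal over all norms. For $0<h\leq1$ this radius is strictly larger than the optimal radius of Newton's method. We then allow a singular Jacobian, assuming that the root has a regular direction of order $m\geq2$. The method converges from a cone around this direction for all $h$ if $m=2$, and for $h<\sec^{m-1}(\pi/(2m-2))$ if $m\geq3$. This threshold is sharp. We compute the exact linear rate, which is better than Newton's when $m\geq3$.
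\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the Jacobian-free variant of the complex-step Newton method for a real analytic system $\bF(\bx)=\bo$ in $\R^n$, $n\geq1$. The complex-step formula \cite{LM1967,ST1998} replaces the product of the Jacobian matrix $\bDF(\bx)$ with a vector $\bu$ by
$$\bD_h\bF(\bx)\bu\doteq\frac1h\Im\bF(\bx+\I h\bu)\ ,$$
where $h>0$ is fixed. Inserting it into Newton's method gives
\begin{equation}\label{eq:method}
\bD_h\bF(\bx^{(k)})\bu^{(k)}=\bF(\bx^{(k)}),\qquad \bx^{(k+1)}=\bx^{(k)}-\bu^{(k)},\qquad k=0,1,\dots\ .
\end{equation}
This iteration underlies the complex-step Newton--Krylov solvers of \cite{KSPC22,M}. The equation for $\bu^{(k)}$ is nonlinear and can have several solutions. Unless stated otherwise, we take the solution obtained by continuation in $h$ from Newton's correction. As in the analysis of \cite{M}, it is assumed to be computed exactly.

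Mitsotakis \cite[Theorem 2.3]{M} proved that if $\bDF(\bx^\ast)$ is invertible at the root $\bx^\ast$, then (\ref{eq:method}) converges quadratically from some neighborhood of $\bx^\ast$ for all $h$ below some $h_0>0$. Neither the neighborhood nor $h_0$ is quantified, and we know of no sharper result for this iteration. He also singles out the problem of finding which steps give convergence, and at which rate.

The theory of Newton's method provides two benchmarks. The first is Smale's $\gamma$-theorem \cite{S1986}. With $\gamma$ as in (\ref{eq:gamma}) below, it states that Newton's iterates satisfy
\begin{equation}\label{eq:smale}
\|\bx^{(k)}-\bx^\ast\|\leq2^{1-2^k}\|\bx^{(0)}-\bx^\ast\|,\qquad k=0,1,\dots\ ,
\end{equation}
whenever $\gamma\|\bx^{(0)}-\bx^\ast\|<(3-\sqrt7)/2$. This constant is optimal \cite[Theorem 4.2 and Lemma 4.7]{Mal2012}. Versions for inexact Newton-like methods are given in \cite{FG2008}. Treating the complex step as an arbitrary error of prescribed size, however, can only reduce the radius.

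The second benchmark concerns singular Jacobians. Under regularity conditions, Newton's method converges from a cone or a starlike domain with ratio $1-1/m$, where $m$ is the order of vanishing of the degenerate equations; see Reddien \cite{R1978}, Griewank \cite{G1980}, and Decker, Keller and Kelley \cite{DKK1983}. For $m=2$, Izmailov, Kurennoy and Solodov \cite{IKS2018} extended this to perturbed Newton methods. For $m\geq3$ the complex step changes the leading term of the iteration, so it is not a higher-order perturbation.

In Section \ref{sec:conv} we first treat simple roots. For every $h>0$ we determine the largest constant $r_h$ such that, in every dimension and norm, $\gamma\|\bx^{(0)}-\bx^\ast\|<r_h$ implies (\ref{eq:smale}) for the iteration (\ref{eq:method}) (Theorem \ref{thm:simple}). It satisfies
\begin{equation}\label{eq:size}
r_h>\frac1{6\sqrt{1+h^2}}\quad(h>0),\qquad r_h>\frac{3-\sqrt7}2\quad(0<h\leq1),\qquad\lim_{h\to\infty}hr_h=c_\infty\ ,
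\end{equation}
where $c_\infty=\frac18(7-\sqrt{17})\sqrt{5-\sqrt{17}}=0.3367\ldots$. Thus a moderate complex step has a better worst-case guarantee than the exact Jacobian. The proof uses the classical method of majorant series, as in \cite{S1986,Mal2012}, but keeps the cancellation between the error of the complex step and that of the linearization.

We then replace invertibility by the existence of a regular direction of order $m\geq2$, allowing the equations to vanish to different orders. The method converges from a cone around this direction whenever $h<h_m$, where
\begin{equation}\label{eq:hm}
h_2=\infty,\qquad h_m=\Big(\cos\frac\pi{2m-2}\Big)^{1-m}\quad\text{for $m\geq3$}\ .
\end{equation}
We find the exact rate and show that $h_m$ cannot be increased (Theorem \ref{thm:singular}). The case $m=2$ parallels \cite{G1980,IKS2018}; the threshold and the acceleration appear for $m\geq3$. Under a stronger regularity condition and for a special value of $h$, a different solution of the correction equation even restores quadratic convergence (Theorem \ref{thm:resonance}).

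In Section \ref{sec:appl} we apply these results to two problems considered in \cite{M}: the stage equations of the Gauss--Legendre method and the discrete nonlinear Schr\"odinger (DNLS) equation.

\section{Convergence}\label{sec:conv}

\subsection{The correction equation}

Let $\bF$ be holomorphic on an open set $\Omega\subset\mathbb C^n$ and real on $\Omega\cap\R^n$, and let $\bx^\ast\in\Omega\cap\R^n$ be a root. Set $\bD_0\bF(\bx)\bu=\bDF(\bx)\bu$. Then $\bD_\tau\bF(\bx)\bu$ is real analytic in $(\tau,\bx,\bu)$, and its derivative with respect to $\bu$ is $\Re\bDF(\bx+\I\tau\bu)$.

Given $h\geq0$, we say that the correction at $\bx$ is \emph{defined} if there is a continuous path $\bu:[0,h]\to\R^n$ with $\bx+\I\tau\bu(\tau)\in\Omega$ and
\begin{equation}\label{eq:path}
\bD_\tau\bF(\bx)\bu(\tau)=\bF(\bx),\qquad\det\Re\bDF(\bx+\I\tau\bu(\tau))\neq0\qquad\text{for $0\leq\tau\leq h$}\ .
\end{equation}
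In that case we put $\bG_h(\bx)=\bx-\bu(h)$, and (\ref{eq:method}) reads $\bx^{(k+1)}=\bG_h(\bx^{(k)})$. This construction commutes with real affine changes of variables. It is unaffected by multiplying $\bF$ by an invertible real matrix.

\begin{lemma}\label{lem:path}
The path in (\ref{eq:path}) is unique. If $\bF$ also depends analytically on a real parameter $\varepsilon$, then the set of $(\varepsilon,\bx)$ at which the correction is defined is open, and $\bG_h$ is real analytic on it.
\end{lemma}
\begin{proof}
Two paths agree at $\tau=0$. The set on which they agree is closed, and it is open by the implicit function theorem. Apply the same theorem along the compact graph of the path. It gives a tube around the graph in which, for all nearby $(\varepsilon,\bx)$ and each $\tau\in[0,h]$, the equation has exactly one solution. This solution is nondegenerate and analytic in $(\tau,\varepsilon,\bx)$.
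\end{proof}

At a simple root the path is $\bu\equiv\bo$. Hence $\bG_h$ agrees near the root with the map constructed in \cite{M}. The implicit function argument given there already yields some neighborhood of convergence for each fixed $h$; our task is to find its size.

\subsection{A majorant for simple roots}

For $p\geq2$ and $\tau\geq0$ define real coefficients $\kappa_{pj}(\tau)$ by
\begin{equation}\label{eq:T}
T_p(X,Y)=\sum_{l\ \mathrm{odd}}\binom pl(-\tau^2)^{(l-1)/2}X^{p-l}(X-Y)^l-X^p=\sum_{j=0}^p\kappa_{pj}(\tau)X^{p-j}Y^j\ .
\end{equation}
For $\tau>0$ the binomial theorem gives
\begin{equation}\label{eq:T2}
T_p(X,Y)=\frac{\big((1+\I\tau)X-\I\tau Y\big)^p-\big((1-\I\tau)X+\I\tau Y\big)^p}{2\I\tau}-X^p\ .
\end{equation}
For $r,s\geq0$ we set
$$\Phi_{\tau,p}(r,s)=\sum_{j=0}^p|\kappa_{pj}(\tau)|\,r^{p-j}s^j,\qquad\Phi_\tau(r,s)=\sum_{p\geq2}\Phi_{\tau,p}(r,s)\ .$$
In particular, $\Phi_{\tau,2}=r^2+2rs$. Throughout we write $\lambda=\sqrt{1+\tau^2}$.

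\begin{lemma}\label{lem:phi}
We have
\begin{align}
\Phi_{\tau,p}(r,s)&\leq\lambda^{p-1}\big[(p-2)r^p+(r+s)^p\big]\ ,\label{eq:b1}\\
\Phi_{\tau,p}(r,s)&\leq\tau^{-1}(\lambda r+\tau s)^p+r^p\qquad(\tau>0)\ ,\label{eq:b2}
\end{align}
and both bounds hold coefficientwise in $(r,s)$. For $r,s>0$, the sum $\Phi_\tau(r,s)$ is finite if and only if $\lambda r+\tau s<1$. On this set it is continuous in $(\tau,r,s)$.
\end{lemma}
\begin{proof}
Expanding (\ref{eq:T2}) gives $\kappa_{p0}=\sum_{l=1}^{p-1}\Re(1+\I\tau)^l$ and $\kappa_{pj}=\binom pj\tau^{j-1}\Im[(-\I)^j(1+\I\tau)^{p-j}]$ for $j\geq1$. Thus
$$|\kappa_{p0}|\leq(p-1)\lambda^{p-1},\qquad|\kappa_{pj}|\leq\binom pj\tau^{j-1}\lambda^{p-j}\quad(j\geq1)\ .$$
Since $\tau\leq\lambda$, we get (\ref{eq:b1}). Using $|\kappa_{p0}|\leq\lambda^p/\tau+1$ instead gives (\ref{eq:b2}). Since $\binom pj\leq p\binom{p-1}{j-1}$, we also have $\Phi_{\tau,p}\leq p(r+s)(\lambda r+\tau s)^{p-1}$. The series therefore converges locally uniformly where $\lambda r+\tau s<1$.

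For $\tau=0$ we have $\Phi_{0,p}=(p-1)r^p+pr^{p-1}s$, and the series diverges for $r\geq1$. For $\tau>0$ write $1+\I\tau=\lambda e^{\I\theta}$ with $0<\theta<\pi/2$, and take $X=r$, $Y=\I e^{\I\theta}s$ in (\ref{eq:T2}). The first bracket has modulus $\lambda r+\tau s$, while the second bracket and $X$ have strictly smaller moduli. Hence $\Phi_{\tau,p}(r,s)\geq|T_p(X,Y)|\geq(\lambda r+\tau s)^p/(3\tau)$ for large $p$, and the series diverges when $\lambda r+\tau s\geq1$.
\end{proof}

Call $r>0$ \emph{$\tau$-admissible} if $\Phi_\tau(r,s)<s$ for some $s>0$. This property passes to smaller $r$, and by Lemma \ref{lem:phi} it is open in $(\tau,r)$. For such $r$, the convex function $s\mapsto\Phi_\tau(r,s)-s$ changes sign from positive to negative at its first zero, which we denote by $\sigma_\tau(r)$. It follows that $\sigma_\tau(r)$ is continuous in $(\tau,r)$ and increasing in $r$, and that
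\begin{equation}\label{eq:slope}
\partial_s\Phi_\tau(r,\sigma_\tau(r))<1\ .
\end{equation}
For $0<\theta\leq1$ we have $\Phi_\tau(\theta r,\theta^2s)\leq\theta^2\Phi_\tau(r,s)$, and therefore
\begin{equation}\label{eq:scale}
\sigma_\tau(\theta r)\leq\theta^2\sigma_\tau(r)\ .
\end{equation}
The two radii that govern the method are
$$\rho_h=\sup\{r:\ r\text{ is $\tau$-admissible for all }\tau\in[0,h]\},\qquad r_h=\sup\{r<\rho_h:\ \sigma_h(r)\leq r/2\}\ .$$
They depend on $h$ only. For $h=0$ we recover Smale's quantities $\sigma_0(r)=r^2/(1-4r+2r^2)$ and $r_0=(3-\sqrt7)/2$.

\begin{lemma}\label{lem:size}
The relations (\ref{eq:size}) hold. Moreover, $r_h=\rho_h$ for all sufficiently large $h$.
\end{lemma}
\begin{proof}
Suppose that $r$ is $0$-admissible and that $\Phi_\tau(r,r/2)<r/2$ for all $\tau\in(0,h]$. Then $r<r_h$, by continuity and the compactness of $[0,h]$. We use this criterion in the first two steps.

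\emph{Step 1: arbitrary $h$.} If $x=\lambda r\leq1/6$, then (\ref{eq:b1}), applied for $p\geq3$, gives
$$\frac{\Phi_\tau(r,r/2)}r\leq2x+\frac{x^2}{(1-x)^2}+\frac{27x^2}{8(1-\frac32x)}\leq\frac13+\frac1{25}+\frac18<\frac12\ .$$
This proves the first relation.

\emph{Step 2: $0<h\leq1$.} Let $r=r_0$, so that $0.177<r<0.177125$. Put $z=\tau^2$, $N_p(z)=\Phi_{\tau,p}(1,\frac12)$ and
$$S(z)=\frac{\Phi_\tau(r,r/2)}r=\sum_{p\geq2}N_p(z)r^{p-1}\ .$$
Then $S(0)=1/2$, and we must show that $S(z)<1/2$ for $0<z\leq1$. On this interval (\ref{eq:T}) gives
$$N_2=2,\qquad N_3=\tfrac72-\tfrac{13}8z,\qquad N_4=|3-4z|+|2-6z|+\tfrac72z\ .$$

Let first $0<z\leq1/4$. By (\ref{eq:T}) and the triangle inequality,
$$N_p(z)-N_p(0)\leq\sum_{l\geq3,\ l\ \mathrm{odd}}\binom plz^{(l-1)/2}\Big(\frac32\Big)^l\ .$$
For $p=3,4$ the right side equals $\frac{27}8\binom p3z$, whereas the left side equals $-\frac{13}8\binom p3z$. We sum over $p$, keep this gain, and use $\sum_p\binom plr^{p-1}=r^{l-1}/(1-r)^{l+1}$. The result is
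$$\frac{S(z)-S(0)}{zr^2}\leq\frac{27}{8(1-r)^2\big[(1-r)^2-\frac94zr^2\big]}-5(1+4r)<7.7-8.5<0\ .$$

Now let $1/4\leq z\leq1$ and put $b=\lambda+\tau/2$. Using (\ref{eq:b2}) for $p\geq5$ we find
$$S(z)\leq\Big(2r+\frac{r^4}{1-r}\Big)+Q(z)+E(z),\qquad Q=N_3r^2+N_4r^3,\qquad E=\frac{b^5r^4}{\tau(1-br)}\ .$$
The term in parentheses is less than $0.35545$. The function $Q$ is convex, with
$$Q(\tfrac14)<0.11582,\qquad Q(\tfrac34)<0.10006,\qquad Q(1)<0.10606\ .$$
The function $E$ is increasing, because $5\tau\,db/d\tau>2>b$ for $1/2\leq\tau\leq1$. It satisfies $E(\frac34)<0.0276$ and $E(1)<0.0383$. Adding these bounds gives $S<0.49887$ on $[\frac14,\frac34]$ and $S<0.49981$ on $[\frac34,1]$.

\emph{Step 3: large $h$.} Put $\tilde\Phi_h(\xi,\eta)=h\Phi_h(\xi/h,\eta/h)$. By (\ref{eq:T}) with $\tau=h\to\infty$, the polynomial $h^{1-p}T_p$ tends to $\pm(X-Y)^p$ for odd $p$ and to $0$ for even $p$. Using (\ref{eq:b2}) for domination, we obtain
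$$\tilde\Phi_h(\xi,\eta)\to g(\xi+\eta),\qquad\partial_\eta\tilde\Phi_h(\xi,\eta)\to g'(\xi+\eta),\qquad g(w)\doteq\frac{w^3}{1-w^2}\ ,$$
uniformly for $\xi,\eta\geq0$ with $\xi+\eta\leq1/2$. The equation $g'(w)=1$ reads $2w^4-5w^2+1=0$. Its solution in $(0,1)$ is $w_\ast=\frac12\sqrt{5-\sqrt{17}}<\frac12$, and
$$\max_{0\leq w<1}\,[w-g(w)]=w_\ast-g(w_\ast)=c_\infty,\qquad\eta_\ast\doteq g(w_\ast)=0.131\ldots<\frac{c_\infty}2\ .$$

Let $0<\xi<c_\infty$. Then $g(\xi+\eta_\ast)<\eta_\ast$, so $\xi/\tau$ is $\tau$-admissible for all $\tau$ beyond some $\tau_1$. Hence $\xi/h$ is $\tau$-admissible for $\tau_1\leq\tau\leq h$. By Step 1 the same holds for $\tau\leq\tau_1$ once $h$ is large. Thus $\liminf h\rho_h\geq c_\infty$.

Conversely, let $r<\rho_h$, $\xi=hr$ and $\eta=h\sigma_h(r)$. Since $\partial_\eta\tilde\Phi_h$ is nondecreasing in both variables, (\ref{eq:slope}) forces $\xi+\eta\leq w_\ast+o(1)$, uniformly in $r$. Consequently $\eta=g(\xi+\eta)+o(1)$, which gives $\eta\leq\eta_\ast+o(1)$ and $\xi\leq c_\infty+o(1)$. Therefore $h\rho_h\to c_\infty$. As $\eta_\ast<c_\infty/2$, for large $h$ we have $\sigma_h(r)\leq r/2$ when $r$ is close to $\rho_h$. This means $r_h=\rho_h$.
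\end{proof}

\subsection{Convergence at simple roots}

Fix any norm on $\R^n$ and suppose that $\bDF(\bx^\ast)$ is invertible. Smale's invariant is
\begin{equation}\label{eq:gamma}
\gamma=\sup_{p\geq2}\|\bA_p\|^{1/(p-1)},\qquad\bA_p=\frac1{p!}\bDF(\bx^\ast)^{-1}\bD^p\bF(\bx^\ast)\ ,
\end{equation}
where $\|\bA_p\|$ is the norm of a real $p$-linear map. It is finite by analyticity, and we exclude the affine case $\gamma=0$. The Taylor series of $\bF$ converges locally uniformly on the open convex set
$$\mathbb B=\Big\{\bx^\ast+\sum_j\alpha_j\ba_j:\ \alpha_j\in\mathbb C,\ \ba_j\in\R^n,\ \gamma\sum_j|\alpha_j|\,\|\ba_j\|<1\Big\}\ ,$$
the sums being finite. In this subsection $\bF$ is understood to be continued to $\mathbb B$ by that series, so that $\mathbb B\subset\Omega$.

\begin{theorem}\label{thm:simple}
Let $\bDF(\bx^\ast)$ be invertible, let $\mathbb B\subset\Omega$, and let $h>0$ be arbitrary.
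\begin{enumerate}
\item[(i)] If $0<\gamma\|\bx-\bx^\ast\|<\rho_h$, then the correction at $\bx$ is defined and
\begin{equation}\label{eq:onestep}
\gamma\|\bG_h(\bx)-\bx^\ast\|\leq\sigma_h(\gamma\|\bx-\bx^\ast\|)\ .
\end{equation}
\item[(ii)] If $\gamma\|\bx^{(0)}-\bx^\ast\|<r_h$, where $r_h$ satisfies (\ref{eq:size}), then the iteration (\ref{eq:method}) is defined and (\ref{eq:smale}) holds. Moreover, for fixed $h$ and $k\to\infty$,
\begin{equation}\label{eq:asym}
\bx^{(k+1)}-\bx^\ast=\bA_2[\bx^{(k)}-\bx^\ast,\bx^{(k)}-\bx^\ast]+O(\|\bx^{(k)}-\bx^\ast\|^3)\ .
\end{equation}
\item[(iii)] For the $\ell_1$-norm and any $n\geq2$, there is a map for which (\ref{eq:onestep}) is an equality along a ray. For this norm, neither $\rho_h$ in (i) nor $r_h$ in (ii) can be replaced by a larger number.
\item[(iv)] For every $n\geq1$ and every norm there is a map with $\gamma=1$ and the following property. If $c>c_\infty$ and $h$ is large enough, then the correction is undefined at some point at distance $c/h$ from the root.
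\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $\bF$ by $\gamma\bDF(\bx^\ast)^{-1}\bF(\bx^\ast+\cdot/\gamma)$, we may assume that $\bx^\ast=\bo$, $\gamma=1$ and $\bF(\bx)=\bx+\sum_{p\geq2}\bA_p[\bx^p]$ with $\|\bA_p\|\leq1$. Exponents inside square brackets denote repeated arguments.

(i) Let $r=\|\bx\|<\rho_h$ and $\tau\in[0,h]$. We look for $\bu=\bx-\by$ with $\|\by\|\leq\sigma_\tau(r)$. By Lemma \ref{lem:phi} we have $\lambda r+\tau\sigma_\tau(r)<1$, so the point $\bx+\I\tau\bu=(1+\I\tau)\bx-\I\tau\by$ lies in $\mathbb B$. The symmetry of $\bA_p$ and (\ref{eq:T}) give
\begin{equation}\label{eq:fixed}
\bD_\tau\bF(\bx)(\bx-\by)-\bF(\bx)=\bH_\tau(\by)-\by,\qquad\bH_\tau(\by)=\sum_{p\geq2}\sum_{j=0}^p\kappa_{pj}(\tau)\bA_p[\bx^{p-j},\by^j]\ .
\end{equation}
On the ball $\|\by\|\leq\sigma_\tau(r)$ we have
$$\|\bH_\tau(\by)\|\leq\Phi_\tau(r,\sigma_\tau(r))=\sigma_\tau(r),\qquad\|\bD\bH_\tau(\by)\|\leq\partial_s\Phi_\tau(r,\sigma_\tau(r))<1\ .$$
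Hence $\bH_\tau$ has a unique fixed point $\by(\tau)$ in this ball. Differentiating (\ref{eq:fixed}) shows that $\Re\bDF(\bx+\I\tau\bu)=\mathbf I-\bD\bH_\tau(\by)$, which is invertible.

If $\tau_j\to\tau$, then every limit point of the bounded sequence $\by(\tau_j)$ is a fixed point of $\bH_\tau$ of norm at most $\sigma_\tau(r)$. So $\by(\tau)$ is continuous. Thus $\bx-\by(\tau)$ is the path required in (\ref{eq:path}), and $\bG_h(\bx)=\by(h)$ satisfies (\ref{eq:onestep}).

(ii) Let $0<r=\|\bx^{(0)}\|<r_h$. By (\ref{eq:scale}) we have $\sigma_h(r)\leq r/2$. Put $\theta_k=\|\bx^{(k)}\|/r$. By induction, (i) and (\ref{eq:scale}) show that all iterates are defined and that $\theta_{k+1}\leq\theta_k^2/2$. Since $\theta_0=1$, this gives (\ref{eq:smale}). Inserting $\by=O(\|\bx\|^2)$ into $\by=\bH_h(\by)$ and using $\kappa_{20}=1$ gives (\ref{eq:asym}).

(iii) For $\tau\geq0$ choose signs $\epsilon_{pj}=\pm1$ with $\epsilon_{pj}\kappa_{pj}(\tau)=|\kappa_{pj}(\tau)|$. With $\be_1,\dots,\be_n$ the standard basis, define
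$$\bF_\tau(\bx)=\bx+\Big(\sum_{p\geq2}\sum_{j=0}^p\binom pj\epsilon_{pj}\,x_1^{p-j}x_2^j\Big)\be_2\ .$$
Then $\bA_p[\be_1^{p-j},\be_2^j]=\epsilon_{pj}\be_2$. For the $\ell_1$-norm, the norm of a multilinear map is attained on basis vectors, so $\gamma=1$. At $\bx=r\be_1$ we have $\bH_\tau(s\be_2)=\Phi_\tau(r,s)\be_2$ whenever $s\geq0$ and $\lambda r+\tau s<1$. The uniqueness of the fixed point in (i) now gives, for this map,
\begin{equation}\label{eq:equal}
\bG_\tau(r\be_1)=\sigma_\tau(r)\be_2\qquad\text{for $0<r<\rho_\tau$}\ .
\end{equation}
With $\tau=h$ this is equality in (\ref{eq:onestep}).

By openness and compactness there is a $\tau\in[0,h]$ for which $\rho_h$ is not $\tau$-admissible. Suppose that the correction of $\bF_\tau$ with step $h$ is defined at $\rho_h\be_1$. Then so is the correction with step $\tau$, and $\bG_\tau$ is continuous near this point by Lemma \ref{lem:path}. All components of $\bF_\tau$ except the second are coordinate functions. Hence $\bG_\tau(r\be_1)=s(r)\be_2$ for $r$ near $\rho_h$, with $s$ continuous.

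Letting $r\uparrow\rho_h$ in (\ref{eq:equal}), monotone convergence gives $0<s(\rho_h)=\Phi_\tau(\rho_h,s(\rho_h))$. By Lemma \ref{lem:phi} it follows that $\lambda\rho_h+\tau s(\rho_h)<1$. So (\ref{eq:fixed}) remains valid for $r$ slightly larger than $\rho_h$, and there
$$s(r)=\Phi_\tau(r,s(r))>\Phi_\tau(\rho_h,s(r))\ .$$
This makes $\rho_h$ $\tau$-admissible, a contradiction. Thus $\rho_h$ cannot be increased, and neither can $r_h$ if $r_h=\rho_h$. If $r_h<r<\rho_h$, then (\ref{eq:equal}) with $\tau=h$ violates (\ref{eq:smale}) for $k=1$.

(iv) Choose a vector $\ba$ and a linear functional $\ell$ with $\|\ba\|=\|\ell\|=\ell(\ba)=1$. Put
$$f(x)=x+\frac{x^3}{1+x^2},\qquad\bF(\bx)=\bx+\big[f(\ell(\bx))-\ell(\bx)\big]\ba\ .$$
Then $\gamma=1$. Suppose that the correction is defined at $(c/h)\ba$ for arbitrarily large $h$. The function $w(\tau)=\tau\ell(\bu(\tau))$ satisfies
$$\Im f\big(c/h+\I w(\tau)\big)=\tau f(c/h)\ .$$
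It is positive for small $\tau>0$, because $\ell(\bu(0))=f(c/h)/f'(c/h)>0$. As $h\to\infty$, we have $\Im f(c/h+\I w)\to w-g(w)$ uniformly on $[0,4/5]$, and this limit is negative at $4/5$. The right side above is positive for $\tau>0$, so for large $h$ the function $w(\tau)$ stays in $(0,4/5)$. Taking $\tau=h\to\infty$ gives $c\leq\max[w-g(w)]=c_\infty$, a contradiction.
\end{proof}

For large $h$ we have $r_h=\rho_h$. Then $r_h/\gamma$ is also the exact worst-case radius of convergence, since at that distance the first correction may fail to exist.

By (\ref{eq:asym}), the quotient $\|\bx^{(k+1)}-\bx^\ast\|/\|\bx^{(k)}-\bx^\ast\|^2$ has upper limit at most $\|\bA_2\|$ for every $h$. In \cite[Theorem 2.3]{M} this quotient is said to converge, but for systems that statement should be read as a bound. Indeed, for $\bF=(x_1+x_2^2,\ x_2+2x_1^2)$ we have $\bG_h(r,0)=(0,2r^2)$ and $\bG_h(0,s)=(s^2,0)$, so the quotient alternates between $2$ and $1$.

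\subsection{Singular roots}

We now drop the invertibility of $\bDF(\bx^\ast)$. Let $\bL$ be an invertible real matrix such that
\begin{equation}\label{eq:lead}
[\bL\bF(\bx^\ast+\by)]_i=P_i(\by)+O(\|\by\|^{d_i+1}),\qquad i=1,\dots,n\ ,
\end{equation}
where $P_i$ is a homogeneous polynomial of degree $d_i\geq1$. Put $\bP=(P_1,\dots,P_n)^T$ and $m=\max_id_i$. We call a real vector $\bv\neq\bo$ a \emph{regular direction of order $m$} if
\begin{equation}\label{eq:regular}
P_i(\bv)=0\quad\text{whenever $d_i<m$},\qquad\det\bDP(\bv)\neq0\ .
\end{equation}
For $m=1$ this says that $\bDF(\bx^\ast)$ is invertible. For $m=2$ it is the $2$-regularity along a null vector used in \cite{IKS2018}. The case $d_i\in\{1,m\}$ corresponds to the regular singularities of \cite{G1980}. The splitting (\ref{eq:lead}) and the determinant condition come from $p$-regularity theory; see the survey \cite{BBLPT2025}. Any number of different degrees may occur, as in $\bP=(y_1,\,y_2y_3,\,y_3^3)$ with $\bv=\be_3$. At a scalar root of multiplicity $m$, both directions $\pm1$ are regular.

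The iteration is governed by the polynomial
$$\psi_m(s)=\Im(1+\I s)^m,\qquad\psi_m'(s)=m\Re(1+\I s)^{m-1}\ .$$
Let $s_2=\infty$ and $s_m=\tan\frac\pi{2m-2}$ for $m\geq3$. Then $\psi_m$ maps $[0,s_m)$ increasingly onto $[0,h_m)$, with $h_m$ as in (\ref{eq:hm}). Let $s(\cdot)$ be the inverse function, and put
$$\mu_m(h)=1-\frac{s(h)}h,\qquad0<h<h_m\ .$$

\begin{lemma}\label{lem:mult}
We have $\mu_2=1/2$. For $m\geq3$ the function $\mu_m$ is strictly decreasing and $0<\mu_m<1-1/m$. Moreover, for $m\geq2$, $0<h<h_m$ and $s=s(h)$, set
$$a_j=\Re(1+\I s)^j,\qquad b_j=\frac1h\Im(1+\I s)^j,\qquad\nu_d=1-\frac{1-b_{d-1}}{a_{d-1}}\ .$$
Then $a_j>0$ for $0\leq j<m$, $\nu_m=\mu_m(h)$, and $0\leq\nu_d<\mu_m(h)$ for $1\leq d<m$.
\end{lemma}
\begin{proof}
We have $\psi_2(s)=2s$. For $m\geq3$, the second derivative $\psi_m''=-m(m-1)\Im(1+\I s)^{m-2}$ is negative on $(0,s_m)$. Hence $s/\psi_m(s)$ increases strictly from $1/m$ to $s_m/h_m$, and $s_m\leq1<h_m$. This proves the claims about $\mu=\mu_m(h)$.

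Let $\theta=\arctan s$. Then $(m-1)\theta<\pi/2$, so $a_j>0$ for $j<m$. From $b_{j+1}=b_j+(1-\mu)a_j$ we get $b_0<\dots<b_m=1$ and
$$\nu_d=\mu-\frac{1-b_d}{a_{d-1}}\ .$$
Thus $\nu_m=\mu$ and $\nu_d<\mu$ for $d<m$.

The inequality $\nu_d\geq0$ is equivalent to $a_{d-1}+b_{d-1}\geq1$. We have $a_j+b_j=\chi(j)$, where
$$\chi(x)=(1+s^2)^{x/2}\big(\cos x\theta+h^{-1}\sin x\theta\big)\ .$$
On $[0,m-1]$ the second factor is positive and concave, so $\log\chi$ is concave. Since $\chi(0)=1$ and $\chi(m-1)=1+\mu a_{m-1}>1$, we conclude that $\chi\geq1$ on this interval.
\end{proof}

\subsection{Convergence at singular roots}

For $\delta>0$ consider the truncated cone
$$\mathcal C_\delta(\bv)=\{\bx^\ast+\varepsilon\by:\ 0<\varepsilon<\delta,\ \|\by-\bv\|<\delta\}\ .$$

\begin{theorem}\label{thm:singular}
Let $\bF$ be real analytic near the root $\bx^\ast$, and let $\bv$ be a regular direction of order $m\geq2$.
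\begin{enumerate}
\item[(i)] For every $0<h<h_m$ there is a $\delta>0$ such that, for all $\bx^{(0)}\in\mathcal C_\delta(\bv)$, the iteration (\ref{eq:method}) is defined and $\mu_m(h)^{-k}(\bx^{(k)}-\bx^\ast)$ converges to a nonzero vector. In particular, $\bx^{(k)}\to\bx^\ast$ and
$$\lim_{k\to\infty}\frac{\|\bx^{(k+1)}-\bx^\ast\|}{\|\bx^{(k)}-\bx^\ast\|}=\mu_m(h)\ .$$
\item[(ii)] If $m=2$, then (i) also holds with $\bv$ replaced by any vector outside a proper algebraic subset of $\R^n$.
\item[(iii)] Let $m\geq3$ and $h>h_m$, and suppose that exactly one $d_i$ equals $m$, as is the case when $\bDF(\bx^\ast)$ has rank $n-1$. Then for some $\delta>0$ the correction is undefined at every point of $\mathcal C_\delta(\bv)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\bx^\ast=\bo$ and $\bL=\mathbf I$. Define $\bF^\varepsilon$ by $F_i^\varepsilon(\bz)=\varepsilon^{-d_i}F_i(\varepsilon\bz)$. By (\ref{eq:lead}) this family extends analytically to $\varepsilon=0$, with $\bF^0=\bP$. Let $\Gamma(\varepsilon,\cdot)$ be the map $\bG_h$ of $\bF^\varepsilon$. By affine invariance,
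\begin{equation}\label{eq:blowup}
\bG_h(\varepsilon\by)=\varepsilon\,\Gamma(\varepsilon,\by)\qquad(\varepsilon>0)\ ,
\end{equation}
and one side is defined exactly when the other is. Homogeneity gives
\begin{equation}\label{eq:hom}
\bDP((1+\I s)\by)=\diag\big((1+\I s)^{d_i-1}\big)\,\bDP(\by)\ .
\end{equation}

(i) Write $\mu=\mu_m(h)$ and $\mathcal M=\{\by:\ P_i(\by)=0\text{ whenever }d_i<m\}$. For $\by\in\mathcal M$ near $\bv$ take $\bu(\tau)=\tau^{-1}s(\tau)\by$, with $\bu(0)=\by/m$. Then
$$\frac1\tau\Im P_i(\by+\I\tau\bu(\tau))=\frac{\Im(1+\I s(\tau))^{d_i}}\tau\,P_i(\by)=P_i(\by)\ ,$$
because either $d_i=m$ or $P_i(\by)=0$. By (\ref{eq:hom}) and Lemma \ref{lem:mult}, the determinant in (\ref{eq:path}) does not vanish for $0\leq\tau\leq h$. Lemma \ref{lem:path} now shows that $\Gamma$ is defined and analytic near $(0,\bv)$, and
\begin{equation}\label{eq:onM}
\Gamma(0,\by)=\mu\by\qquad\text{for $\by\in\mathcal M$ near $\bv$}\ .
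\end{equation}

Next we differentiate the identity $h^{-1}\Im P_i(\by+\I h\bu)=P_i(\by)$, where $\bu=\by-\Gamma(0,\by)$, at $\by=\bv$. By (\ref{eq:hom}) this gives
$$b_{d_i-1}\,\bD P_i(\bv)+a_{d_i-1}\,\bD P_i(\bv)\,\bD_\by\bu=\bD P_i(\bv)\ ,$$
or equivalently
\begin{equation}\label{eq:diag}
\bDP(\bv)\,\bD_\by\Gamma(0,\bv)\,\bDP(\bv)^{-1}=\diag(\nu_{d_i})\ .
\end{equation}

By (\ref{eq:regular}) we can use $\zeta=\bP(\by)-\bP(\bv)$ as coordinates near $\bv$. Split $\zeta=(\zeta',\zeta'')$, where $\zeta'$ collects the components with $d_i<m$, so that $\mathcal M=\{\zeta'=0\}$. Let $(S',S'')(\varepsilon,\zeta)$ be the map $\mu^{-1}\Gamma$ in these coordinates. For $\varepsilon=0$ it fixes every point with $\zeta'=0$, by (\ref{eq:onM}). Its derivative in $\zeta$ at the origin is $\diag(\nu_{d_i}/\mu)$, by (\ref{eq:diag}).

By Lemma \ref{lem:mult} there is a $q<1$ larger than $\mu$ and than all $|\nu_d|/\mu$ with $d<m$. The mean value inequality gives $C,\eta>0$ such that, in the Euclidean norm,
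\begin{equation}\label{eq:contract}
|S'(\varepsilon,\zeta)|\leq q|\zeta'|+C\varepsilon,\qquad|S''(\varepsilon,\zeta)-\zeta''|\leq C(|\zeta'|+\varepsilon)
\end{equation}
whenever $0\leq\varepsilon<\eta$ and $|\zeta'|,|\zeta''|<\eta$.

Let $\bx^{(0)}=\varepsilon_0\by_0$, and write $\bx^{(k)}=\varepsilon_k\by_k$ with $\varepsilon_k=\mu^k\varepsilon_0$. By (\ref{eq:blowup}) the iteration becomes $\by_{k+1}=\mu^{-1}\Gamma(\varepsilon_k,\by_k)$. Let $\zeta_k$ be the coordinates of $\by_k$, and put $V_k=|\zeta_k'|+B\varepsilon_k$ with $B=\max\{1,C/(q-\mu)\}$. As long as (\ref{eq:contract}) applies, we have $V_{k+1}\leq qV_k$ and $|\zeta_{k+1}''-\zeta_k''|\leq CV_k$.

Choose $\delta$ so small that $V_0<\eta$ and $|\zeta_0''|+CV_0/(1-q)<\eta$ whenever $\varepsilon_0<\delta$ and $\|\by_0-\bv\|<\delta$. By induction, (\ref{eq:contract}) applies for all $k$. Hence $\zeta_k'\to0$ and $\zeta_k''$ converges. So $\by_k$ converges to a point near $\bv$, which is nonzero if $\eta$ is small. This proves (i).

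(ii) If $m=2$, then $\bD_\tau\bP(\by)\bu=\bDP(\by)\bu$ for all $\tau$. Wherever $\det\bDP(\by)\neq0$, the value $\Gamma(0,\by)$ is therefore defined and equals $\bN(\by)=\by-\bDP(\by)^{-1}\bP(\by)$. The linear components of $\bP$ vanish at $\bN(\by)$. The rational function $\det\bDP(\bN(\by))$ is not identically zero, since $\bN(\bv)=\bv/2$. Where it does not vanish we have $\bN(\by)\neq\bo$, because $\bDP(\bo)$ is singular.

Thus $\bN(\by)$ is a regular direction for all $\by$ outside a proper algebraic set. By (\ref{eq:blowup}) and Lemma \ref{lem:path}, one iteration maps a small cone around such a $\by$ into the cone that (i) provides around $\bN(\by)$.

(iii) Let $d_n=m$. By Euler's identity, $\bDP(\bv)\bv=mP_n(\bv)\be_n$. Hence $P_n(\bv)\neq0$, and $Z=\ker\bD P_n(\bv)$ is a complement of $\R\bv$. Choose $\bar s>s_m$ with $(m-2)\arctan\bar s<\pi/2$ and $m\arctan\bar s<\pi$. Then $|\psi_m|\leq h_m$ on $[-\bar s,\bar s]$ and $0<\psi_m(\bar s)<h_m$.

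For $|s|\leq\bar s$ consider the map
$$Z\ni\bz\mapsto\big(\Im P_i(\bv+\I(s\bv+\bz))\big)_{i<n}\ .$$
It vanishes at $\bz=\bo$. By (\ref{eq:hom}), its derivative there has the rows $\Re(1+\I s)^{d_i-1}\,\bD P_i(\bv)$, and so it is invertible on $Z$. By compactness there is an $\eta>0$ such that, in the cylinder
$$W=\{s\bv+\bz:\ |s|\leq\bar s,\ \bz\in Z,\ \|\bz\|\leq\eta\}\ ,$$
these $n-1$ functions vanish simultaneously only where $\bz=\bo$.

Suppose that the correction of $\bF^{\varepsilon_j}$ is defined at $\by_j$ for a sequence $(\varepsilon_j,\by_j)\to(0,\bv)$. Let $\bu_j$ be the corresponding path, and write $\bw_j(\tau)=\tau\bu_j(\tau)=t_j(\tau)\bv+\bz_j(\tau)$ with $\bz_j(\tau)\in Z$. As long as $\bw_j(\tau)\in W$, equation (\ref{eq:path}) gives
$$\Im\bP(\bv+\I\bw_j(\tau))=\tau\bP(\bv)+o(1)\qquad(j\to\infty)\ ,$$
uniformly in $\tau$. By compactness, the first $n-1$ equations imply $\bz_j(\tau)=o(1)$. The last equation then gives
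\begin{equation}\label{eq:fold}
\tau=\psi_m(t_j(\tau))+o(1)\ .
\end{equation}

Since $h>h_m$, for large $j$ the path $\bw_j$, which starts at $\bo$, must reach the boundary of $W$. It cannot first do so where $\|\bz\|=\eta$, nor where $s=-\bar s$, since $\psi_m(-\bar s)<0$. So it reaches $s=\bar s$, at the time $\psi_m(\bar s)+o(1)$. Before that it must cross $s=s_m$, and by (\ref{eq:fold}) this happens at the time $h_m+o(1)$. This contradicts $\psi_m(\bar s)<h_m$.
\end{proof}

We have $h_3=2$ and $h_4=8/(3\sqrt3)$. In general $h_m>1$, and $h_m\to1$ as $m\to\infty$. Theorems \ref{thm:simple} and \ref{thm:singular} therefore have the following consequence for $n=1$: \emph{the iteration $x_{k+1}=G_h(x_k)$ converges from a punctured neighborhood of every isolated root of every real analytic function if and only if $h\leq1$.}

Part (iii) concerns the correction that continues Newton's, and the equation in (\ref{eq:method}) may have other solutions. One of them can restore quadratic convergence. Let $m\geq3$. On $[s_m,\tan(\pi/m)]$ the function $\psi_m$ decreases strictly from $h_m>s_m$ to $0$. So there is a unique $\hat h_m$ inside this interval with $\psi_m(\hat h_m)=\hat h_m$. For example, $\hat h_3=\sqrt2$ and $\hat h_4=\sqrt3/2$.

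\begin{theorem}\label{thm:resonance}
Suppose that (\ref{eq:lead}) holds with $m\geq3$ and all $d_i\in\{1,m\}$, and that $\det\bDP(\by)\neq0$ for all real $\by\neq\bo$. Let $h=\hat h_m$. Then on a punctured neighborhood of $\bx^\ast$ the equation $\bD_h\bF(\bx)\bu=\bF(\bx)$ has a real analytic solution $\hat\bu(\bx)$ such that, for some constant $C$,
$$\|\bx-\hat\bu(\bx)-\bx^\ast\|\leq C\|\bx-\bx^\ast\|^2\ .$$
With this choice of correction, and $\hat\bu(\bx^\ast)=\bo$, the iteration (\ref{eq:method}) converges quadratically from a full neighborhood of $\bx^\ast$.
\end{theorem}
\begin{proof}
We keep the normalization and the family $\bF^\varepsilon$ of the previous proof. For $d\in\{1,m\}$ we have $\Im(1+\I h)^d=h$. Hence $\bu=\by$ solves $\bD_h\bP(\by)\bu=\bP(\by)$ for every $\by$. By (\ref{eq:hom}), the derivative in $\bu$ at this solution is $\diag(\Re(1+\I h)^{d_i-1})\bDP(\by)$. It is invertible for $\by\neq\bo$, since $\pi/2<(m-1)\arctan h<\pi$.

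Apply the implicit function theorem along the compact Euclidean unit sphere. It gives an analytic solution $\bu(\varepsilon,\by)=\by+O(\varepsilon)$ of $\bD_h\bF^\varepsilon(\by)\bu=\bF^\varepsilon(\by)$, uniformly for $|\by|=1$. The function $\hat\bu(\varepsilon\by)=\varepsilon\bu(\varepsilon,\by)$, $\varepsilon>0$, has the required properties.
\end{proof}

The hypotheses of Theorem \ref{thm:resonance} hold at every scalar root of multiplicity $m\geq3$.

\section{Performance in applications}\label{sec:appl}

\subsection*{Stage equations of the Gauss--Legendre method}

One step of size $\Delta t$ of the two-stage Gauss--Legendre method for $y'=f(t,y)$, with $f$ analytic in $y$, requires a root $\bK^\ast$ of
$$F_i(\bK)=K_i-f\big(t+c_i\Delta t,\ y+\Delta t(a_{i1}K_1+a_{i2}K_2)\big),\qquad i=1,2\ .$$
The coefficients of the method satisfy $\alpha\doteq\max_i\sum_j|a_{ij}|=\frac12+\frac{\sqrt3}6$. Suppose that $\|D_y^pf\|/p!\leq M\beta^{p-1}$ for all $p\geq1$ at the two exact stage values, and that $2\alpha M\Delta t\leq1$.

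In the maximum norm over the stages, the Neumann series gives $\|\bDF(\bK^\ast)^{-1}\|\leq2$. Therefore
$$\|\bA_p\|\leq2M\beta^{p-1}(\alpha\Delta t)^p\leq(\alpha\beta\Delta t)^{p-1}\ ,$$
that is, $\gamma\leq\alpha\beta\Delta t$. By Theorem \ref{thm:simple}, the estimate (\ref{eq:smale}) holds as soon as
$$6\alpha\beta\,\Delta t\,\sqrt{1+h^2}\ \|\bK^{(0)}-\bK^\ast\|\leq1\ .$$
For small $\Delta t$, an initial guess with error $O(\Delta t)$ thus allows complex steps up to a constant multiple of $\Delta t^{-2}$.

\subsection*{Steady states of the DNLS}

Real steady states of frequency $\omega$ on a periodic lattice with $N\geq3$ sites solve
$$-\omega x_j+(\Delta\bx)_j+x_j^3=0,\qquad(\Delta\bx)_j=x_{j+1}-2x_j+x_{j-1}\ .$$
At the bifurcation value $\omega=0$ the Jacobian at $\bx^\ast=\bo$ is singular, so the theorem of \cite{M} does not apply. Replacing the last equation by the sum of all equations gives (\ref{eq:lead}) with $m=3$ and
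$$\bP(\by)=\Big((\Delta\by)_1,\dots,(\Delta\by)_{N-1},\ \sum_jy_j^3\Big)^T\ .$$
If $\bDP(\by)\bw=\bo$, then $\Delta\bw=\bo$, because the components of $\Delta\bw$ sum to zero. So $\bw$ is constant, and the last equation reads $3w_1\sum_jy_j^2=0$. Hence $\bDP(\by)$ is invertible for all $\by\neq\bo$, and $\bv=\pm(1,\dots,1)^T$ are regular directions.

By Theorem \ref{thm:singular}, the method converges from small cones around these directions for $h<2$, and it is undefined on such cones for $h>2$. Solving $3s-s^3=h$ gives the exact rate
$$\mu_3(h)=1-\frac2h\sin\Big(\frac13\arcsin\frac h2\Big)\ ,$$
which decreases from Newton's value $2/3$ to $1/2$ as $h$ runs from $0$ to $2$. Theorem \ref{thm:resonance} applies with $h=\sqrt2$. The same conclusions hold for any analytic nonlinearity $x_j^3+O(x_j^4)$, such as the saturable one $x_j^3/(1+x_j^2)$.

\section{Conclusions}

We have extended the convergence theorem for the complex-step Jacobian-free Newton method in two directions. At simple roots we obtained, for every $h>0$, a $\gamma$-theorem whose constant is optimal over all norms and exceeds that of Newton's method for $0<h\leq1$. In each fixed norm the constant is asymptotically optimal as $h\to\infty$. At singular roots with a regular direction we obtained convergence from a cone, the exact rate, and the sharp threshold $h_m$ for the correction that continues Newton's.

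The analysis does not cover the borderline value $h=h_m$, the optimal Euclidean constant for a fixed $h$, or the errors made when the correction equation is solved by a Krylov method.

\end{document}
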